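# Critical source–relay link strength for a class of orthogonal relay eavesdropper channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay eavesdropper channel with orthogonal components is considered in which the eavesdropper hears only the channel leading to the destination. Its secrecy capacity is at most the value $\bar C$ obtained when the source and the relay act as one transmitter. We ask how strong the source–relay link must be for $\bar C$ to be attained. For discrete memoryless channels with a noiseless link, a single-letter formula for the critical link rate is proved when the eavesdropper is degraded through a channel whose rows overlap pairwise. For Gaussian channels with non-parallel gain vectors, the answer depends on the optimal cooperative beam. If the beam exhausts both power constraints, the known clustering threshold for partial decode-and-forward (PDF) cannot be lowered by any code. If one node has power to spare, we prove a lower bound on the critical link signal-to-noise ratio (SNR) and, under explicit gain conditions, an upper bound. The upper bound comes from a linear code with which the relay decodes nothing. On an explicit family of channels the two bounds converge to the same finite limit, while $\bar C$ and the link SNR needed by PDF grow without bound.

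## I. Introduction

A message can be hidden from an eavesdropper without a key when the channel noise favors the intended receiver [1], [2]. A relay can create this advantage by forwarding the message or by confusing the eavesdropper [3]. For a relay that listens and transmits on orthogonal channels, PDF is optimal when there is no eavesdropper [4].

Aggarwal, Sankar, Calderbank and Poor [5] added an eavesdropper to the orthogonal model. Their Gaussian outer bound $\bar C$ merges the source and the relay into a two-antenna transmitter. They showed that PDF attains it if the two nodes are *clustered* and the source–relay link is not overheard. Awan, Zaidi and Vandendorpe [6] replaced the link by a bit pipe and obtained inner and outer bounds, which meet at $\bar C$ for unlimited link rate; see also [7]. With no link, the model is the wiretap channel with a helper [8], for which structured codes outperform Gaussian ones at high SNR [9], [10]. Secure degrees of freedom with finite links were found in [11] for a diamond network. To our knowledge, the weakest link that attains $\bar C$ has not been determined.

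In this paper, we study that threshold. The question is a transmitter-side analogue, under a secrecy constraint, of Cover's question about the relay–destination link [12], [13]. As in that problem, it can be approached without knowing the capacity for weaker links.

For the discrete memoryless model, we find the critical rate of a noiseless link for every degraded eavesdropper whose degrading channel has Dobrushin coefficient $\eta<1$. For weaker links, we determine the loss $\bar C-C_s$ to within a factor $1-\eta$, where $C_s$ is the secrecy capacity. The result also tells exactly when the expression in [5, Theorem 4, Case 2] is the capacity of such a channel.

For the Gaussian model with non-parallel gain vectors, we show how far the clustering condition of [5, Theorem 6] can be relaxed.

- If the optimal beam uses the full power of both nodes, the threshold cannot be lowered at all.
- For fixed nonzero gains and growing power, it can be lowered by at most a constant factor.
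- If one node has spare power, it can be lowered by an unbounded factor on suitable channels. In one example PDF needs a link SNR of about 100, while the true threshold lies between 0.324 and 0.337.

We do not find the exact threshold in the spare-power case.

Several tools come from earlier work. The inner bound of Theorem 1 combines conferencing with noise forwarding, as in [6]. The Gaussian converses start from the correlated-noise bound of [8], [14], and one of them adapts the argument of [10], [11]. That a multi-antenna wiretap channel can be used optimally with artificial noise is known from [15]. Our linear code uses compute-and-forward with scaled inputs [16], [17] and is analyzed by the binning method of [18]. Its new feature is that the relay draws its codeword in correlation with an undecoded observation of the source.

Section II gives the models. Section III treats discrete channels, and Section IV gives two examples. Section V treats the Gaussian model, and Section VI concludes.

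## II. Channel Models and Preliminaries

### A. Discrete Memoryless Model

The source has inputs $X_R$ and $X_D$, and the relay has input $X_2$. Write $\mathbf X=(X_D,X_2)^T$. The relay observes $Y_1$, the destination $Y$, and the eavesdropper $Z$. The channel is memoryless, with law
$$p(y_1|x_R)\,p(y,z|x_D,x_2).$$
This is Case 2 of [5], with a link that is not affected by $X_2$. A *noiseless link of rate $C_0$* delivers an index $S$ with at most $2^{nC_0}$ values in $n$ channel uses.

The source encodes a uniform message $W$ stochastically. The relay chooses each input from its past observations and its own private randomness, as in Examples 2 and 3 of [5]. The nodes share no secret in advance. A rate $R$ is achievable if the error probability vanishes and $I(W;Z^n)=o(n)$. The supremum of achievable rates is $C_s$. By Fano's inequality,
$$nR\le I(W;Y^n)-I(W;Z^n)+o(n). \tag{1}$$
The capacity depends only on the two marginal channels to $Y$ and $Z$.

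In achievability proofs, we let the relay see a whole block $Y_1^n$ before it transmits. This costs no rate, since $L$ independently encoded messages can be pipelined over $L+1$ blocks.

Let $\bar C$ be the secrecy capacity of the wiretap channel with input $\mathbf X$. Then $C_s\le\bar C$.

*Remark 1:* The Case 2 expression in [5, Theorem 4] equals $\bar C$ for every link. It is at most $\bar C$ by its second term. It reaches $\bar C$ when the auxiliaries $U,V_R,V_2$ of that theorem are constant and $V_D$ drives both inputs. Separated nodes cannot in general implement this joint prefix channel. The expression is therefore the capacity exactly when the link is strong enough in the sense studied here.

### B. Gaussian Model

We absorb the powers into the gains, so that each of $X_R,X_D,X_2$ has average power at most one:
$$Y_1=\sqrt s\,X_R+N_1,\qquad Y=\mathbf h^T\mathbf X+N,\qquad Z=\mathbf g^T\mathbf X+N'.$$
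The noises are standard Gaussian, and $N_1$ is independent of $(N,N')$. Throughout, $\mathbf h=(h_1,h_2)^T$ and $\mathbf g=(g_1,g_2)^T$ are linearly independent. The *critical link SNR* is
$$s^*=\inf\{s: C_s(s)=\bar C\}.$$

Define
$$f(\mathbf x)=\frac{1+(\mathbf h^T\mathbf x)^2}{1+(\mathbf g^T\mathbf x)^2},\qquad \lambda=\max_{\mathbf x\in[-1,1]^2}f(\mathbf x)>1 .$$
By [5, Theorem 5], $\bar C$ is the maximum of $\frac12\log\frac{1+\mathbf h^TK\mathbf h}{1+\mathbf g^TK\mathbf g}$ over covariance matrices $K$ with diagonal entries at most one. Such matrices are mixtures of matrices $\mathbf x\mathbf x^T$ with $\mathbf x\in[-1,1]^2$. Hence $\bar C=\frac12\log\lambda$.

The set $\{f\ge\lambda,\ \mathbf h^T\mathbf x>0\}$ is strictly convex, so exactly one maximizer has $\mathbf h^T\mathbf x>0$. From now on $\mathbf x$ denotes this *beam*. Put
$$a=\mathbf h^T\mathbf x,\qquad b=\mathbf g^T\mathbf x,\qquad \mathbf w=\frac{a\mathbf h-\lambda b\,\mathbf g}{\lambda-1},\qquad \sigma^2=\frac{1+\lambda b^2}{\lambda-1}. \tag{2}$$
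Since $1+a^2=\lambda(1+b^2)$, we have $|b|<a$ and $\mathbf w^T\mathbf x=1$.

The vector $\mathbf w$ is a positive multiple of $\nabla f(\mathbf x)$. Thus $w_i=0$ if $|x_i|<1$, and $w_ix_i\ge0$ otherwise. It follows that $|w_1|+|w_2|=1$ and that two cases are possible.

*Definition 1:* The beam is a *corner beam* if $|x_1|=|x_2|=1$. It is an *edge beam* if $|x_j|=1$ and $\rho:=|x_k|<1$, where $\{j,k\}=\{1,2\}$. For an edge beam, $w_j=x_j$ and $w_k=0$.

When $x_2\ne0$, the clustering condition of [5, Theorem 6], evaluated at the optimal input, reads $s>a^2$.

Logarithms are to base 2. We write $C(t)=\frac12\log(1+t)$ and $\log^+t=\max(\log t,0)$. Binary entropy is $H_b$, and differential entropy is $\mathsf h$. For standard tools we refer to [19].

## III. Discrete Memoryless Channel: Outer and Inner Bounds

Suppose first that $Z$ is degraded with respect to $Y$ through a channel $p(z|y)$. Its Dobrushin coefficient is
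$$\eta=\max_{y,y'}\tfrac12\sum_z|p(z|y)-p(z|y')|.$$
Thus $\eta<1$ exactly when no two rows have disjoint supports. For a degraded channel, $\bar C=\max_{p(\mathbf x)}[I(\mathbf X;Y)-I(\mathbf X;Z)]$ by [1]. Define
$$R_{\rm in}=\max\Big[\min\big\{I(\mathbf X;Y),\ \ C_0+I(\mathbf X;Y|V),\ \ C_0+I(X_D;Y|VX_2)+I(X_2;Z|VX_D)\big\}-I(\mathbf X;Z)\Big], \tag{3}$$
where the maximum is over $p(v)p(x_D|v)p(x_2|v)$. By the support lemma, it suffices to take $|\mathcal V|\le|\mathcal X_D||\mathcal X_2|+1$.

**Theorem 1.** *Let the link be noiseless with rate $C_0$, and let the eavesdropper be degraded with $\eta<1$. Then*
$$R_{\rm in}\le C_s\le(1-\eta)R_{\rm in}+\eta\bar C. \tag{4}$$
*Consequently, $C_s=\bar C$ if and only if*
$$C_0\ge C_0^*:=\min\ \max\big\{I(V;Y),\ \ I(VX_2;Y)-I(X_2;Z|VX_D)\big\}, \tag{5}$$
*where the minimum is over all $p(v)p(x_D|v)p(x_2|v)$ with $I(\mathbf X;Y)-I(\mathbf X;Z)=\bar C$.*

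*Proof:* See Appendix A. ∎

*Remark 2:* The choice $V=X_2$ gives the PDF threshold $\min I(X_2;Y)$. Other choices let the relay supply part of the randomization itself. For constant $Z$, the theorem reduces to the result of [4] for a noiseless link.

The next bound needs neither degradedness nor a noiseless link. It is the basis of our Gaussian construction.

**Theorem 2.** *Let $q$ be prime. Let $A,B$ take values in $\mathbb F_q$, with $A-X_R-Y_1-B$ a Markov chain. Let $X_D$ be a function of $A$, let $X_2$ be a function of $B$, and put $U=A+B$. Then*
$$C_s\ge\min\{H(U|Z),\ H(B|UZ),\ H(B|Y_1)\}-H(U|Y). \tag{6}$$
*The bound also holds for the Gaussian model if each of the three inputs has second moment less than one.*

*Proof:* See Appendix B. The two nodes transmit from cosets of one linear code, and the destination decodes only the sum of their words. ∎

## IV. Examples

*Example 1:* Let $Y=X_D+X_2\in\{0,1,2\}$ with binary inputs. The eavesdropper sees $Y$ with probability $\eta<1$ and an erasure otherwise. Then $\bar C=(1-\eta)\log3$, attained exactly when $Y$ is uniform. PDF needs $C_0\ge\log3-H_b(1/3)=2/3$.

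Let $\epsilon<1/2$ solve $2\epsilon(1-\epsilon)=1/3$. We claim that for $\eta\ge0.56$,
$$C_0^*=\log3+\tfrac13-2H_b(\epsilon)\approx0.430 .$$

For the upper bound, let $X_D$ and $X_2$ be independent copies of a uniform bit $V$, each flipped with probability $\epsilon$. Then $Y$ is uniform and $I(V;Y)$ has the stated value. The second term in (5) is $\log3-(1+\eta)H_b(\epsilon)$, which is smaller.

For the lower bound, fix $V=v$ and let $(p_0,p_1,p_2)$ be the law of $Y$. Independence of the inputs gives $p_1^2\ge4p_0p_2$. Moving the two Bernoulli parameters toward their mean moves this law in the direction $(1,-2,1)$. This raises the entropy and lowers $p_1$.

With equal parameters, the entropy is $\phi(p_1)$, where
$$\phi(t)=2-t-\frac{2}{\ln2}\sum_{m\ge1}\frac{(1-2t)^m}{2m(2m-1)} .$$
This function is concave and increasing on $[0,1/2]$. Hence $H(Y|V)\le\phi(1/3)=2H_b(\epsilon)-1/3$, proving the claim.

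In particular, the expression in [5, Theorem 4] exceeds the capacity of this channel for every $C_0<0.43$.

*Example 2:* Let $Y=X_D\oplus X_2$. The eavesdropper sees $Y$, $X_D$ or $X_2$ with probabilities $\alpha,\beta,\beta$, and nothing otherwise. It knows which case occurred. Assume $0<2\beta\le\alpha$ and $\alpha+2\beta\le1$.

Here $\bar C\le\max H(Y|Z)\le1-\alpha$. Theorem 2 with independent uniform bits gives $\min\{1-\alpha,1-2\beta\}=1-\alpha$. Thus $\bar C$ is attained with no link. However, $I(\mathbf X;Z)\ge(\alpha+\beta)H(Y)$, so $R_{\rm in}\le1-\alpha-\beta$ for every $C_0$. Without degradedness, (3) therefore does not locate the threshold.

## V. Gaussian Model

### A. Inner and Outer Bounds

We begin with the limits on any improvement of the clustering condition.

**Theorem 3.** *For linearly independent $\mathbf h$ and $\mathbf g$, the following hold.*

*(i) Always $s^*\le a^2$. For a corner beam, $s^*=a^2$.*

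*(ii) For an edge beam,*
$$s^*\ge\frac{\rho^2}{1-\rho^2+\sigma^2}.$$

*(iii) If all four gains are nonzero, then*
$$1+s^*\ge\frac{\lambda^2}{1+(|h_1|+|h_2|)^2}\,\min\Big\{1,\frac{g_1^2}{h_1^2}\Big\}\min\Big\{1,\frac{h_2^2}{g_2^2}\Big\}.$$

If fixed nonzero gains are multiplied by $\sqrt P$, then $\lambda$ and $a^2$ are both of order $P$. Parts (i) and (iii) then show that $s^*$ is of order $P$ too.

The lower bounds use the link only through the data-processing inequality
$$I(WX_D^n;X_2^n)\le nC(s). \tag{7}$$
Parts (i) and (ii) also need a description of the codes that approach $\bar C$. Couple the noises so that $\mathbb E[NN']=c:=b/a$, and put
$$\tilde Y=\frac{aY-\lambda bZ}{\lambda-1}=\mathbf w^T\mathbf X+\tilde N .$$
Direct calculation from (2) gives
$$\mathrm{Var}(\tilde N)=\sigma^2,\qquad \mathbb E[\tilde NN']=-b,\qquad \mathrm{Var}(\tilde N|N')=(1+\sigma^2)/\lambda .$$

**Lemma 1.** *Take a sequence of reliable and secret codes whose rates tend to $\bar C$ and for which $\frac1n\sum_i\mathbb E[\mathbf X_i\mathbf X_i^T]\to K$. Then $K\mathbf w=\mathbf x$, $K\succeq\mathbf x\mathbf x^T$, and*
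$$\mathsf h(\tilde Y^n)\ge\tfrac n2\log2\pi e(1+\sigma^2)-o(n). \tag{8}$$

*Proof:* By (1),
$$n\bar C-o(n)\le I(\mathbf X^n;Y^n|Z^n)=\mathsf h(\tilde Y^n|Z^n)-\frac n2\log\frac{2\pi e(1+\sigma^2)}{\lambda}.$$
Since $\bar C=\frac12\log\lambda$, inequality (8) holds even for $\mathsf h(\tilde Y^n|Z^n)$.

For every real $t$, this conditional entropy is at most $\mathsf h(\tilde Y^n-tZ^n)$. The maximum-entropy bound then gives
$$\mathbf w^TK\mathbf w-2t(\mathbf w^TK\mathbf g-b)+t^2(1+\mathbf g^TK\mathbf g)\ge1 .$$
The power constraints give $\mathbf w^TK\mathbf w\le(|w_1|+|w_2|)^2=1$. Hence $\mathbf w^TK\mathbf w=1$ and $\mathbf w^TK\mathbf g=b$.

Since $a\mathbf h=(\lambda-1)\mathbf w+\lambda b\mathbf g$, it follows that $\mathbf w^TK\mathbf h=a$. Thus $K\mathbf w$ and $\mathbf x$ have the same inner products with $\mathbf h$ and $\mathbf g$, so they are equal. Finally, the Cauchy–Schwarz inequality gives $K\succeq K\mathbf w\mathbf w^TK=\mathbf x\mathbf x^T$. ∎

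*Proof of Theorem 3:* The scalar wiretap channel with gains $a$ and $b$ has codes approaching $\bar C$ whose total rate, including randomization, is below $C(a^2)$ [20]. If $s\ge a^2$, the source can send the codeword index to the relay, and both nodes can transmit the codeword along $\mathbf x$. Hence $s^*\le a^2$.

For the lower bounds, suppose $C_s(s)=\bar C$. After passing to a subsequence, we have codes as in Lemma 1. We omit the superscript $n$.

*Part (i).* For a corner beam, $K-\mathbf x\mathbf x^T$ is positive semidefinite with nonpositive diagonal. Hence $K=\mathbf x\mathbf x^T$, and $\mathbb E\|X_D-x_1x_2X_2\|^2=o(n)$. Both $I(X_D;Y|X_2)$ and $I(X_2;Y|X_D)$ are therefore $o(n)$. By (7),
$$I(\mathbf X;Y)\le I(X_D;X_2)+I(X_D;Y|X_2)+I(X_2;Y|X_D)\le nC(s)+o(n). \tag{9}$$

We next replace the eavesdropper by a degraded one. The vector $\mathbf d=\mathbf g-c\mathbf h$ is orthogonal to $\mathbf x$, so $\mathbb E\|\mathbf d^T\mathbf X\|^2=o(n)$. Fix $\epsilon>0$, take fresh standard Gaussian noise $N''$, and define
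$$D=-\mathbf d^T\mathbf X+\sqrt\epsilon N'',\qquad Z'=Z+D=c\,\mathbf h^T\mathbf X+N'+\sqrt\epsilon N'' .$$
Then
$$I(W;Z')\le I(W;Z)+I(W;D|Z)\le I(W;Z)+I(\mathbf X;D)=o(n).$$

Given $\mathbf X$, the output $Z'$ is distributed as $cY$ plus independent Gaussian noise of variance $1+\epsilon-c^2$. Applying (1) to this degraded pair yields
$$n\bar C\le I(\mathbf X;Y)-I(\mathbf X;Z')+o(n).$$
Write $I(\mathbf X;Y)=nC(t_n)$. The entropy power inequality gives $I(\mathbf X;Z')\ge nC(c^2t_n/(1+\epsilon))$.

By (9), $\limsup t_n\le s$. Also, $C(t)-C(c^2t/(1+\epsilon))$ increases with $t$. Letting $n\to\infty$ and then $\epsilon\to0$, we obtain
$$\bar C\le C(s)-C(c^2s).$$
The right side is strictly increasing in $s$ and equals $\bar C$ at $s=a^2$. Thus $s\ge a^2$.

*Part (ii).* Write $X_{(1)}=X_D$ and $X_{(2)}=X_2$. For an edge beam, $\tilde Y=x_jX_{(j)}+\tilde N$. Using $K\mathbf w=\mathbf x$,
$$\tfrac1n\mathbb E\|\tilde Y-x_kX_{(k)}\|^2\to1+\sigma^2-2\rho^2+\rho^2K_{kk}\le1+\sigma^2-\rho^2 .$$
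Together with (7) and (8), this gives
$$nC(s)\ge I(X_{(k)};\tilde Y)\ge\frac n2\log\frac{1+\sigma^2}{1+\sigma^2-\rho^2}-o(n),$$
which is the claim.

*Part (iii).* Let $N$ be independent of $(T,\Omega)$, and let $|\alpha|\ge|\beta|>0$. Adding independent noise cannot reduce differential entropy, so
$$0\le I(T;\alpha T+N|\Omega)-I(T;\beta T+N|\Omega)\le n\log|\alpha/\beta|. \tag{10}$$
This implies
$$I(W;Y|X_2)-I(W;Z|X_2)\le n\log^+|h_1/g_1|.$$
Indeed, if $|h_1|\le|g_1|$, the left side is nonpositive by data processing. Otherwise, apply (10) to $T=X_D$, once with $\Omega=X_2$ and once with $\Omega=(W,X_2)$, and subtract.

By (1), (7) and the chain rule,
$$\begin{aligned}n\bar C-o(n)&\le I(W;Y|X_2)-I(W;Z|X_2)+I(W;X_2|Z)\\&\le n\log^+|h_1/g_1|+nC(s)+I(X_2;Z|WX_D).\end{aligned}$$
We also have
$$n\bar C-o(n)\le I(WX_D;Y)\le nC\big((|h_1|+|h_2|)^2\big)-I(X_2;Y|WX_D).$$
Add the two inequalities. By (10), the difference of the two remaining information terms is at most $n\log^+|g_2/h_2|$. Rearranging proves (iii). ∎

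With an edge beam, the spare power can be spent without reducing $\bar C$. The two inputs then need only be partially correlated, and a weak link can provide that correlation. Theorem 2 turns this observation into a code, through the following lemma.

**Lemma 2.** *Let $X_R=X_D$ be standard Gaussian. Let $X_2=\alpha Y_1+N_2$ have unit variance, where $N_2$ is independent Gaussian noise of positive variance. For $u_1u_2\ne0$, put $U=u_1X_D+u_2X_2$ and $B=u_2X_2$. Then*
$$C_s\ge\frac12\log\frac{\min\{\mathrm{Var}(U|Z),\ \mathrm{Var}(B|U,Z),\ \mathrm{Var}(B|Y_1)\}}{\mathrm{Var}(U|Y)} .$$

*Proof:* See Appendix C. ∎

**Theorem 4.** *For an edge beam, put $\mathbf u=\mathbf w+b\mathbf g$ and $\zeta=(1+b^2)/u_2^2$. Suppose that $\zeta<1-\rho^2$ and*
$$u_1^2u_2^2(1-\rho^2)\ge(1+b^2)^2\big(1+b^2+g_k^2(1-\rho^2)\big). \tag{11}$$
*Then $C_s=\bar C$ for every positive $s\ge\rho^2/(1-\rho^2-\zeta)$. Hence*
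$$\frac{\rho^2}{1-\rho^2+\sigma^2}\ \le\ s^*\ \le\ \frac{\rho^2}{1-\rho^2-\zeta}. \tag{12}$$

*Proof:* In Lemma 2, take $\alpha=x_1x_2/\sqrt s$. The assumption on $s$ gives
$$\mathrm{Var}(X_2|Y_1)=1-\rho^2(1+s)/s\ge\zeta .$$
The choice is therefore admissible, and $\mathrm{Var}(B|Y_1)\ge1+b^2$.

The input covariance $K$ has unit diagonal and off-diagonal entry $x_1x_2$. It satisfies
$$K^{-1}\mathbf x=\mathbf w,\qquad \mathbf g^TK\mathbf g=b^2+g_k^2(1-\rho^2).$$
By (2),
$$(K^{-1}+\mathbf g\mathbf g^T)\mathbf x=\mathbf u,\qquad (K^{-1}+\mathbf h\mathbf h^T)\mathbf x=\lambda\mathbf u .$$
The matrices in parentheses are the inverses of $\mathrm{Cov}(\mathbf X|Z)$ and $\mathrm{Cov}(\mathbf X|Y)$. Therefore
$$\mathrm{Var}(U|Z)=\mathbf u^T\mathbf x=1+b^2,\qquad \mathrm{Var}(U|Y)=(1+b^2)/\lambda .$$

Finally,
$$\mathrm{Var}(U|Z)\,\mathrm{Var}(B|U,Z)=u_1^2u_2^2\det\mathrm{Cov}(\mathbf X|Z)=\frac{u_1^2u_2^2(1-\rho^2)}{1+\mathbf g^TK\mathbf g}.$$
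Condition (11) thus says that $\mathrm{Var}(B|U,Z)\ge1+b^2$. Lemma 2 now gives the rate $\frac12\log\lambda$. The left inequality in (12) is Theorem 3(ii). ∎

The beam is unique, so it varies continuously with the gains. The hypotheses of Theorem 4, taken with strict inequalities, therefore define an open set of channels.

### B. Illustration of Results

For $a>1$, $\gamma>0$ and $0<\rho\le1$, consider
$$\mathbf h=(\gamma,\ \rho\gamma-a)^T,\qquad \mathbf g=(\gamma,\ \rho\gamma-1/a)^T .$$
On the square $[-1,1]^2$, the two received amplitudes differ by at most $a-1/a$. Moreover,
$$a^2(1+t^2)-1-(t+a-1/a)^2=(a^2-1)(t-1/a)^2\ge0 .$$
It follows that $\mathbf x=(\rho,-1)^T$, $b=1/a$ and $\bar C=\log a$. Also,
$$\sigma^2=\frac2{a^2-1},\qquad \mathbf u=\Big(\frac\gamma a,\ \frac{\rho\gamma}a-1-\frac1{a^2}\Big)^T .$$

Since $h_1=g_1$, we have $I(X_D;Y|X_2)\le I(\mathbf X;Z)$. The PDF rate of [5, Theorem 3] is therefore at most $C(s)$ for every input distribution.

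**Corollary 1.** *In this family, $s^*=a^2$ if $\rho=1$. For fixed $\rho<1$ and $a\to\infty$:*

- *if $\gamma\ge2a^2/\rho$, then $s^*\to\rho^2/(1-\rho^2)$;*
- *if $\gamma/a\to\infty$ and $\gamma/a^2\to0$, then $s^*\to\infty$.*

*Proof:* The case $\rho=1$ is Theorem 3(i). If $\gamma\ge2a^2/\rho$, the ratio of the two sides of (11) is asymptotic to $\rho^2\gamma^2/a^4\ge4$. Both $\sigma^2$ and $\zeta$ tend to zero, so (12) gives the limit. In the last case, the bound of Theorem 3(iii) is asymptotic to $a^4/((1+\rho)^2\gamma^2)$. ∎

A link of bounded capacity thus suffices for the exact full-cooperation rate $\log a$, while the PDF rate stays bounded. The last case shows that the scaling $\gamma\gtrsim a^2$ required by (11) cannot be weakened in order. Some values follow, with $\bar C$ in bits.

| $a$ | $\gamma$ | $\rho$ | $\bar C$ | Critical link SNR $s^*$ | Clustering threshold $a^2$ |
|---|---|---|---|---|---|
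| 3 | 30 | 1/2 | 1.58 | 0.250 to 0.370 | 9 |
| 10 | 250 | 1/2 | 3.32 | 0.324 to 0.337 | 100 |
| 10 | 250 | 1 | 3.32 | 100 | 100 |

In the second row, a link of capacity 0.21 bit gives a secrecy capacity of 3.32 bits.

## VI. Conclusions

We have studied the weakest source–relay link that attains the full-cooperation secrecy capacity when the link is not overheard. For noiseless links and degraded eavesdroppers with $\eta<1$, the critical rate has a single-letter formula.

For Gaussian channels with non-parallel gain vectors, the clustering threshold is exact when the optimal beam uses both power budgets. When one budget is slack, it can be too large by an unbounded factor. On the family we exhibited, the true threshold is determined asymptotically.

The exact threshold for edge beams remains open, and our bounds may be far apart when (11) fails. The non-degraded discrete case and the case of an overheard link also remain open.

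## Appendix A: Proof of Theorem 1

We may assume that the degradation is physical.

*Inner bound.* Generate a random superposition code with words $V^n(m_0)$, $X_D^n(m_0,m_1)$ and $X_2^n(m_0,m_2)$. The three indices have rates $R_0,R_1,R_2$. The source chooses $(M_0,M_1)$ uniformly and sends $M_0$ over the link. The relay chooses $M_2$ uniformly. Require
$$R_0\le C_0,\qquad R_1<I(X_D;Y|VX_2),\qquad R_2<I(X_2;Z|VX_D),$$
$$R_1+R_2<I(\mathbf X;Y|V),\qquad R_0+R_1+R_2<I(\mathbf X;Y).$$
A rate whose upper limit is zero is set to zero.

Degradedness gives $I(X_2;Z|VX_D)\le I(X_2;Y|VX_D)$. These constraints therefore imply the decoding conditions for a multiple-access channel with a common message [21], and the destination recovers all three indices. The index $M_2$ can also be recovered from $(M_0,M_1,Z^n)$. On average over codebooks,
$$I(M_0M_1;Y^n)\ge n(R_0+R_1)-o(n),$$
$$I(M_0M_1;Z^n)=I(M_0M_1M_2;Z^n)-I(M_2;Z^n|M_0M_1)\le nI(\mathbf X;Z)-nR_2+o(n).$$

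Fix a codebook for which the difference is at least its average. Apply the wiretap coding theorem [2] to the block channel with input $(M_0,M_1)$, with a fresh $M_2$ in each use. This achieves $R_0+R_1+R_2-I(\mathbf X;Z)$. The supremum of $R_0+R_1+R_2$ under the constraints is the minimum in (3).

*Outer bound.* Given the link index $S$, the relay's word $X_2^n$ is independent of $(W,X_D^n)$. Put $T=(S,X_D^n)$. By (1) and degradedness,
$$nR-o(n)\le I(T;Y^n)-I(T;Z^n)\le I(\mathbf X^n;Y^n)-I(\mathbf X^n;Z^n).$$
We also have
$$\begin{aligned}I(\mathbf X^n;Y^n)&\le nC_0+I(\mathbf X^n;Y^n|S),\\ I(T;Y^n)&\le nC_0+I(X_D^n;Y^n|SX_2^n),\\ I(T;Z^n)&=I(\mathbf X^n;Z^n)-I(X_2^n;Z^n|SX_D^n).\end{aligned}$$
The second line uses the conditional independence of the inputs.

Let $J$ be a uniform time index. Put $V=(S,J)$ and $(\mathbf X,Y,Z)=(\mathbf X_J,Y_J,Z_J)$. Then $X_D-V-X_2$ is a Markov chain. By memorylessness, each of the three conditional informations above is at most $n$ times its counterpart in (3).

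It remains to bound $I(\mathbf X^n;Z^n)$ from below. Define
$$\delta=H(Y)-\tfrac1nH(Y^n)=I(Y_J;J,Y^{J-1})\ge0 .$$
We use the contraction inequality $I(\Omega;Z)\le\eta I(\Omega;Y)$, valid for every Markov chain $\Omega-Y-Z$ [22]. It gives
$$H(Z)-\tfrac1nH(Z^n)=I(Z_J;J,Z^{J-1})\le I(Z_J;J,Y^{J-1})\le\eta\delta .$$
Therefore
$$\tfrac1nI(\mathbf X^n;Y^n)=I(\mathbf X;Y)-\delta,\qquad \tfrac1nI(\mathbf X^n;Z^n)\ge I(\mathbf X;Z)-\eta\delta .$$
Combining these estimates yields
$$R\le\bar C-(1-\eta)\delta+o(1),\qquad R\le R_{\rm in}+\eta\delta+o(1).$$
Multiply the first inequality by $\eta$ and the second by $1-\eta$, and add. The terms in $\delta$ cancel, which proves (4).

Since $\eta<1$ and $R_{\rm in}\le\bar C$, we have $C_s=\bar C$ exactly when $R_{\rm in}=\bar C$. This requires an input distribution attaining $\bar C$ for which the first entry in the minimum of (3) is the smallest. Rearranging that condition gives (5). ∎

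## Appendix B: Proof of Theorem 2

We first extend the leftover hash lemma to two words hashed by the same matrix.

**Lemma 3.** *Let $(T_1^n,T_2^n,\Omega^n)$ be i.i.d. copies of $(T_1,T_2,\Omega)$, with $T_1,T_2\in\mathbb F_q$. Let $G$ be an independent uniform $m\times n$ matrix over $\mathbb F_q$, with $m\log q\le nr$. If $r<H(T_1|\Omega)$, then $GT_1^n$ is asymptotically uniform and independent of $(G,\Omega^n)$ in total variation. If also $r<H(T_2|T_1\Omega)$, the same holds for the pair $(GT_1^n,GT_2^n)$.*

*Proof:* The first statement is the usual leftover hash lemma. For the second, consider the $q+1$ nonzero linear forms $L$ in $(T_1,T_2)$, taken up to scalars. If $L$ involves $T_2$, then $H(L|\Omega)\ge H(T_2|T_1\Omega)$. Thus, for some $\epsilon>0$,
$$H(L|\Omega)>r+\epsilon\quad\text{for all }L,\qquad H(T_1T_2|\Omega)>2r+\epsilon .$$

Given $\Omega^n$, call an $n\times2$ matrix $t$ *typical* if two conditions hold:

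- its conditional probability is at most $2^{-n(2r+\epsilon)}$;
- each word $L(t)$ has conditional probability at most $2^{-n(r+\epsilon)}$.

The atypical probability vanishes by the law of large numbers. Let $\mu$ be the conditional law restricted to typical matrices, and let $\nu\le1$ be its mass.

Two matrices collide under $G$ with probability $q^{-m\operatorname{rank}(t-t')}$. The rank is at most one exactly when $L(t)=L(t')$ for some $L$. Hence
$$\mathbb E_G\sum_v\mu(Gt=v)^2\le\nu^2q^{-2m}+(q+1)q^{-m}2^{-n(r+\epsilon)}+2^{-n(2r+\epsilon)} .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_G\sum_v\big|\mu(Gt=v)-\nu q^{-2m}\big|\le\sqrt{(q+2)2^{-n\epsilon}}\to0 .\qquad∎$$

*An auxiliary experiment.* If the right side of (6) is positive, choose $r_1$ and $r$ with
$$H(U|Y)<r_1<r<\min\{H(U|Z),H(B|UZ),H(B|Y_1)\}.$$
Let $G$ be uniform with $\lfloor nr/\log q\rfloor$ rows. Let $G_1$ consist of its first $\lceil nr_1/\log q\rceil$ rows and $G_2$ of the rest. Draw all channel variables i.i.d. from the law in the theorem, and define
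$$F_1=G_1A^n,\qquad W=G_2A^n,\qquad F_2=GB^n .$$
This experiment has three properties.

1. The pair $(F_1,F_2)$ determines $G_1U^n$. Since $r_1>H(U|Y)$, linear Slepian–Wolf decoding recovers $U^n$ from $(G,F_1,F_2,Y^n)$ with vanishing error. It then recovers $W=G_2U^n-G_2B^n$.
2. By Lemma 3 applied to $(U,B,Z)$, the triple $(F_1,W,F_2)$ is asymptotically uniform and independent of $(G,Z^n)$. Indeed, it is a bijective image of $(GU^n,GB^n)$.
3. By Lemma 3 applied to $B$ and $Y_1$, the word $F_2$ is asymptotically uniform and independent of $(G,Y_1^n)$.

*The code.* Now let $G,F_1,F_2$ be independent, uniform and public, and let $W$ be the uniform message. The source draws $(A^n,X_R^n)$ from its conditional law given $GA^n=(F_1,W)$. The relay draws $B^n$ from its conditional law given $Y_1^n$ and $GB^n=F_2$. Either node acts arbitrarily if its conditioning event is null. The nodes transmit the corresponding channel inputs.

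The joint law of this code differs from that of the experiment in only two factors. The law of $F_2$ given $(G,Y_1^n)$ has been replaced by the uniform law, and so has the law of $(F_1,W)$ given $G$. By properties 3 and 2, the total variation distance between the two joint laws tends to zero.

In the Gaussian model, a node sends zeros in place of any block that violates its power constraint. This event has vanishing probability in the experiment, and hence also in the code.

Properties 1 and 2 thus carry over to the code. Fix values of $(G,F_1,F_2)$ for which both the error probability and the distance of $(W,Z^n)$ from independence vanish. Since $\log|\mathcal W|=O(n)$, continuity of conditional entropy gives $I(W;Z^n)=o(n)$. The rate tends to $r-r_1$, which proves (6). ∎

## Appendix C: Proof of Lemma 2

Mark the Gaussian variables of the lemma by a star, and put $A^*=u_1X_D^*$. All the variances in the lemma are continuous in the input powers. We may therefore reduce the powers slightly below one and restore them at the end.

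Let $A$ and $B$ be $\lfloor A^*/\Delta\rfloor$ and $\lfloor B^*/\Delta\rfloor$, clipped to the integers in $[-M,M]$. Transmit
$$X_R=X_D^*,\qquad X_D=\Delta A/u_1,\qquad X_2=\Delta B/u_2 .$$
Choose a prime $q>4M+1$, so that addition modulo $q$ determines the integer sum $U=A+B$. Below, $o(1)$ refers to letting $M\to\infty$ and then $\Delta\to0$. In this limit, all second moments of $(\mathbf X,Y,Z)$ converge to their Gaussian values. In particular, Theorem 2 applies.

Write $\ell(v)=\frac12\log(2\pi e\,v/\Delta^2)$. For an integer variable $T$ and any estimate $\hat T(\Omega)$, adding a uniform dither shows that
$$H(T|\Omega)\le\tfrac12\log2\pi e\big(\mathbb E(T-\hat T)^2+\tfrac1{12}\big).$$
Using the linear estimates from the Gaussian model gives
$$\begin{aligned}H(U|Y)&\le\ell(\mathrm{Var}(U^*|Y^*))+o(1),\\ H(U|Z)&\le\ell(\mathrm{Var}(U^*|Z^*))+o(1),\\ H(B|UZ)&\le\ell(\mathrm{Var}(B^*|U^*,Z^*))+o(1).\end{aligned} \tag{13}$$

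In the other direction, the entropy of an unclipped quantization is at least the differential entropy minus the logarithm of the cell volume. The clipped entropies increase to the unclipped ones as $M\to\infty$. Hence
$$H(B|Y_1)\ge\ell(\mathrm{Var}(B^*|Y_1))-o(1),$$
$$H(A,B)\ge\mathsf h(A^*,B^*)-2\log\Delta-o(1).$$
The maximum-entropy bound also gives $I(AB;Z)\le I(A^*B^*;Z^*)+o(1)$. Therefore
$$H(U|Z)+H(B|UZ)=H(A,B|Z)\ge\ell(\mathrm{Var}(U^*|Z^*))+\ell(\mathrm{Var}(B^*|U^*,Z^*))-o(1).$$
The last two inequalities in (13) are thus equalities up to $o(1)$. Substituting in (6), the terms in $\Delta$ cancel and the lemma follows. ∎
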